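\documentclass[sigplan,nonacm]{acmart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\setcopyright{none}

\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}[section]

\newcommand{\struct}[1]{\mathcal{#1}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\aut}[1]{\mathit{Aut}(#1)}
\newcommand{\zfa}[1]{\mathbf{ZFA}(\struct{#1})}
\newcommand{\cont}[1]{\mathbf{Cont}(#1)}

\begin{document}

\title[A direct proof of the amenability criterion]{A direct proof of the amenability criterion for finite-domain constraint satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Przybylek \cite{P} showed that the automorphism group of a countable structure is extremely amenable exactly when every solvable definable constraint satisfaction problem (CSP) with a finite domain has a solution definable from the same parameters. His proof passes through the Boolean prime ideal theorem in toposes, a theorem of Blass, and the Kechris--Pestov--Todorcevic correspondence. (1) We prove the theorem directly, for structures of any cardinality: a fixed-point-free action on a compact space gives a finite cover, and the cover can be read as a satisfiable definable set of clauses with no invariant solution. The only result used without proof is Tychonoff's theorem. (2) For countable structures, the same cover gives the characterisation by Ramsey classes, up to a change of signature. (3) We show that the unrestricted CSP axiom, in which solutions may use new parameters, is strictly weaker: it holds if and only if the stabiliser of some finite tuple is extremely amenable.
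\end{abstract}

\maketitle

\section{Introduction}
\label{s:introduction}

Systems that store data from an infinite alphabet lead to constraint problems with infinitely many variables. Such problems are often highly symmetric, and an algorithm can exploit this whenever it is enough to search for a symmetric solution. In this paper a constraint satisfaction problem (CSP) is a triple $P=\tuple{D,V,C}$ consisting of:
\begin{itemize}
\item a \emph{finite} domain $D=\{0,\dotsc,d-1\}$
\item a set of variables $V$
\item a set $C$ of constraints $\tuple{\tuple{v_1,\dotsc,v_k},R}$, with $v_i\in V$ and $R\subseteq D^k$
\end{itemize}
A solution is any function $S\colon V\to D$ with $\tuple{S(v_1),\dotsc,S(v_k)}\in R$ for each constraint. If $d=2$, we call the problem Boolean and write its constraints as clauses.

Klin, Kopczy\'nski, Ochremiak and Toru\'nczyk \cite{KKOT} gave an algorithm for problems definable over the ordered rational numbers. It rests on the following property, which was isolated as an axiom in \cite{P}.

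\begin{axiom}[DEF-CSP]
If a CSP definable from a finite tuple of parameters has a solution, then it has a solution definable from that tuple.
\end{axiom}

\begin{example}[Orienting a clique]\label{e:clique}
Over an infinite set with equality only, take a Boolean variable $p(a,b)$ for all $a\neq b$, and the clauses
\[ p(a,b)\lor p(b,a), \qquad \neg p(a,b)\lor\neg p(b,a). \]
Every linear order gives a solution, but no solution is invariant under the transposition of $a$ and $b$. So Axiom~DEF-CSP fails. The clauses describe the compact space of all linear orders: this space is covered by the sets ``$a<b$'' and ``$b<a$'', and the transposition moves each of these sets off itself.
\end{example}

The main theorem of \cite{P} says that Axiom~DEF-CSP holds over a countable structure if and only if its automorphism group is extremely amenable. Our proof consists in observing that \emph{every} failure of extreme amenability looks like Example~\ref{e:clique}.

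Section~\ref{s:zfa} fixes the definitions and discusses earlier proofs. Section~\ref{s:axiom} proves the two implications, and Subsection~\ref{ss:characterisation} derives the six-part Characterisation theorem of \cite{P}. Two of its six conditions are not equivalent to the others if taken word for word, so we state them in amended form and give counterexamples to the literal versions. Section~\ref{s:parameters} determines the exact strength of the CSP axiom when new parameters are allowed. The results of \cite{P} on general toposes are neither used nor reproved here.

\section{Set theory with atoms}
\label{s:zfa}

Our metatheory includes the Axiom of Choice. Let $\struct{A}$ be a structure with universe $A$, and put $G=\aut{\struct{A}}$. We write $\bar a,\bar b$ for finite, possibly empty, tuples from $A$, and $G_{\bar a}$ for the stabiliser of $\bar a$. The subgroups $G_{\bar a}$ form a base of neighbourhoods of the identity for the topology of $G$. The group $G$ acts, by renaming atoms, on the cumulative hierarchy of sets built over the set of atoms $A$.

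\begin{definition}[Sets with atoms]
A set is \emph{symmetric} if it and all members of its transitive closure have open stabilisers. The symmetric sets form $\zfa{A}$. A symmetric set is \emph{$\bar a$-equivariant} if it is fixed by $G_{\bar a}$, and \emph{$\bar a$-definable} if, in addition, it consists of finitely many $G_{\bar a}$-orbits. ``Equivariant'' means $\emptyset$-equivariant.
\end{definition}

These are the notions of \cite{P}. A CSP is symmetric, $\bar a$-equivariant or $\bar a$-definable if both $V$ and $C$ are. A solution $S$ of an $\bar a$-equivariant CSP is $\bar a$-equivariant precisely when $S(gv)=S(v)$ for all $g\in G_{\bar a}$ and $v\in V$. Its graph then has as many orbits as $V$. Hence, for an $\bar a$-definable CSP, the $\bar a$-definable solutions are just the $\bar a$-equivariant ones, and Axiom~DEF-CSP is a special case of the next axiom.

\begin{axiom}[ZFA-Axiom~CSP]
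For every $\bar a$, each solvable $\bar a$-equivariant CSP has an $\bar a$-equivariant solution.
\end{axiom}

\begin{remark}
Allowing $D$ to be a finite $\bar a$-equivariant set with atoms does not strengthen this axiom. The injections $D\to\{0,\dotsc,|D|-1\}$ are the solutions of an $\bar a$-equivariant CSP, so under the axiom $G_{\bar a}$ fixes such a $D$ pointwise.
\end{remark}

\begin{remark}[Compactness]\label{r:compact}
The space $D^V$ is compact by Tychonoff's theorem, and each constraint defines a closed subset. So the solutions form a compact Hausdorff space. It is non-empty if and only if the problem is \emph{finitely solvable}, i.e.~every finite $V_0\subseteq V$ has an assignment satisfying all constraints on variables from $V_0$.
\end{remark}

The third axiom concerns a category. We need it for $\zfa{A}$, whose morphisms are the symmetric functions, and for the category $\cont{G_{\bar a}}$ of $G_{\bar a}$-sets with open point stabilisers, whose morphisms commute with the action.

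\begin{axiom}[CSP]
Every finitely solvable CSP in the category has a solution that is a morphism of the category.
\end{axiom}

In \cite{P} this axiom is phrased for a pair of relational structures $\struct{V},\struct{D}$. Such a pair amounts to the CSP with constraints $\tuple{\bar v,R^{\struct{D}}}$ for $\bar v\in R^{\struct{V}}$, and finite solvability is called there joint totality of the finitary homomorphisms.

\begin{definition}[Extremely amenable group]
A \emph{flow} of a topological group is a continuous action on a non-empty compact Hausdorff space. The group is \emph{extremely amenable} if each of its flows has a fixed point.
\end{definition}

\begin{definition}[Ordered Ramsey structure]\label{d:ramsey}
A countable structure $\struct{B}$ over a countable signature is an \emph{ordered Ramsey structure} if:
\begin{itemize}
\item one of its relations is a linear order
\item finite subsets generate finite substructures
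\item it is homogeneous: isomorphisms between finite substructures extend to automorphisms
\item for all finite substructures $F,T$ and all $k\geq 1$ there is a finite substructure $E$ such that, for every $k$-colouring of the copies of $F$ in $E$, some copy of $T$ in $E$ has all its copies of $F$ of one colour
\end{itemize}
\end{definition}

In the language of \cite{KPT}, these are the Fra\"iss\'e limits of Fra\"iss\'e order classes with the Ramsey property. We also admit finite $\struct{B}$.

Let us recall how these notions have been connected before. To get from Axiom~DEF-CSP to extreme amenability, the proof in \cite{P} takes four steps. It passes from definable problems to arbitrary ones, then to the Boolean prime ideal theorem, then to the Ramsey property by inspecting a proof of Blass \cite{B1}, and finally to fixed points by the theorem of Kechris, Pestov and Todorcevic \cite{KPT}. The last two steps were first combined by Blass \cite{B2}.

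One can reach the Ramsey property faster, because the search for a colouring with no monochromatic copy is itself a CSP. A closely related idea underlies Hadek's characterisation of Ramsey categories by a form of K\H{o}nig's lemma \cite{H}. This still leaves the step from colourings to fixed points in arbitrary flows. That step is carried out in \cite{KPT} by approximating uniformly continuous vector-valued functions with colourings. Later proofs describe the greatest ambit of the group, by ultrafilters \cite{Z} or by types \cite{KP}.

Lemma~\ref{l:cover} and Theorem~\ref{t:converse} replace this whole chain, including its last step. The ingredients of the lemma are familiar. Saturating an open set by an open subgroup is standard, and sets disjoint from one of their translates lie behind Pestov's criterion for extreme amenability in terms of syndetic sets \cite{Pe}. Our contribution is to read the resulting cover as a definable set of clauses.

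For the opposite implication we claim no new idea. The fixed-point argument is that of \cite{KKOT}, who applied it together with Pestov's theorem on the rationals \cite{Pe}; see \cite{HK} for a recent extension. Lemma~\ref{l:parameters} is a CSP version of the argument that open subgroups inherit extreme amenability \cite{BPT}.

\section{The axiom and fixed points}
\label{s:axiom}

Until Subsection~\ref{ss:characterisation}, the structure $\struct{A}$ may have any cardinality.

\begin{lemma}[Finite cover]\label{l:cover}
Let $X$ be a flow of $G$ without a fixed point. There are a tuple $\bar a$, a cover $X=W_1\cup\dots\cup W_n$ and $g_1,\dotsc,g_n\in G$ such that every $W_i$ is $G_{\bar a}$-invariant and $W_i\cap g_iW_i=\emptyset$.
\end{lemma}
\begin{proof}
Given $x\in X$, choose $g$ with $gx\neq x$, and disjoint open sets $O\ni x$ and $O'\ni gx$. By continuity of the action at $\tuple{1,x}$, there are a tuple $\bar b$ and an open $U\ni x$ with
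\[ W:=G_{\bar b}\,U\subseteq O\cap g^{-1}O'. \]
Then $W$ is an open $G_{\bar b}$-invariant neighbourhood of $x$, and $W\cap gW\subseteq O\cap O'=\emptyset$. Finitely many such sets cover $X$. Let $\bar a$ be the concatenation of their tuples.
\end{proof}

\begin{theorem}[DEF-CSP implies extreme amenability]\label{t:converse}
If $G$ is not extremely amenable, then some $\emptyset$-definable Boolean CSP has a solution but no equivariant solution.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:cover} to a flow $X$ without a fixed point. Take a variable $p_i(\bar b):=\tuple{i,\bar b}$ for each $1\leq i\leq n$ and each $\bar b$ in the orbit of $\bar a$. For all $g\in G$ and all $i$ impose the clauses
\begin{gather}
p_1(g\bar a)\lor\dots\lor p_n(g\bar a), \tag{A}\label{c:cover}\\
\neg p_i(g\bar a)\lor\neg p_i(gg_i\bar a). \tag{B}\label{c:disjoint}
\end{gather}
There are $n$ orbits of variables and at most $n+1$ orbits of clauses, so this CSP is $\emptyset$-definable.

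Fix any $x\in X$ and declare $p_i(g\bar a)$ true when $x\in gW_i$. This is well defined, because $W_i$ is $G_{\bar a}$-invariant. Clauses~\eqref{c:cover} hold since $gW_1,\dotsc,gW_n$ cover $X$. Clauses~\eqref{c:disjoint} hold since $gW_i\cap gg_iW_i=\emptyset$. So there is a solution.

By~\eqref{c:cover}, any solution makes some $p_i(\bar a)$ true. By~\eqref{c:disjoint}, it then makes $p_i(g_i\bar a)$ false, so it is not equivariant.
\end{proof}

For the other implication we first remove the parameters.

\begin{lemma}[Removing parameters]\label{l:parameters}
For every solvable $\bar a$-equivariant CSP $P$ there is a solvable equivariant CSP $P^*$ over the same domain such that each $\bar a$-equivariant solution of $P^*$ yields an $\bar a$-equivariant solution of $P$.
\end{lemma}
\begin{proof}
Rename each variable $v$ of $P$ to $\tuple{\bar a,v}$; this commutes with the action of $G_{\bar a}$. Let $P^*$ be the union of the translates $gP$ for $g\in G$. If $g\bar a=h\bar a$, then $gP=hP$. Otherwise $gP$ and $hP$ have no variable in common. Thus $P^*$ is a disjoint union of copies of $P$, and can be solved copy by copy. An $\bar a$-equivariant solution of $P^*$ restricts to one of $P$.
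\end{proof}

\begin{theorem}[Extreme amenability implies ZFA-Axiom CSP]\label{t:direct}
If $G$ is extremely amenable, then ZFA-Axiom~CSP, and in particular Axiom~DEF-CSP, holds in $\zfa{A}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:parameters} it suffices to treat a solvable equivariant problem $\tuple{D,V,C}$. Let $G$ act on $D^V$ by $(gS)(v)=S(g^{-1}v)$. Each $v$ has an open stabiliser, so $g\mapsto g^{-1}v$ is locally constant and the action is continuous. The non-empty compact set of solutions is invariant, because $C$ is. Hence it contains a fixed point, which is an equivariant solution.
\end{proof}

Theorems~\ref{t:converse} and~\ref{t:direct} complete the proof that Axiom~DEF-CSP is equivalent to extreme amenability.

\subsection{Characterisation theorems}
\label{ss:characterisation}

We keep the numbering of the conditions used in \cite{P}.

\begin{theorem}[Characterisation theorem]\label{t:main}
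For a countable structure $\struct{A}$ with automorphism group $G$, the following conditions are equivalent:
\begin{enumerate}
\item $G=\aut{\struct{B}}$ for an ordered Ramsey structure $\struct{B}$ with universe $A$
\item $G$ is extremely amenable
\item $\zfa{A}$ satisfies ZFA-Axiom~CSP
\item $\zfa{A}$ satisfies Axiom~DEF-CSP
\item $\zfa{A}$ satisfies Axiom~CSP without new parameters, i.e.~the solution of an $\bar a$-equivariant problem can be chosen $\bar a$-equivariant
\item $\cont{G_{\bar a}}$ satisfies Axiom~CSP for every $\bar a$
\end{enumerate}
Conditions (2)--(6) are equivalent for uncountable $\struct{A}$ as well.
\end{theorem}
\begin{proof}
$(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(2)$. The first implication is Theorem~\ref{t:direct}, the second is a specialisation, and the third is Theorem~\ref{t:converse}.

$(3)\Leftrightarrow(5)\Leftrightarrow(6)$. By Remark~\ref{r:compact}, condition (5) restates (3). So does (6), because the objects of $\cont{G_{\bar a}}$ are, up to isomorphism, the $\bar a$-equivariant sets. Indeed, given a point $v$ of an object, extend $\bar a$ to a tuple $\bar b$ such that $G_{\bar b}$ fixes $v$. Then
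\[ w\mapsto\{g\bar b : g\in G_{\bar a},\ gv=w\} \]
embeds the orbit of $v$ in $\zfa{A}$ and commutes with the action. Distinct orbits can be kept apart by ordinal tags.

$(1)\Rightarrow(2)$. Suppose that a flow $X$ has no fixed point. Apply Lemma~\ref{l:cover}, and extend $\bar a$ so that it enumerates a finite substructure $F$ of $\struct{B}$. By homogeneity, the copies of $F$ are the sets $gF$. Since $G$ preserves a linear order, $gF$ determines $g\bar a$, and hence every $gW_i$. Fix $x\in X$ and colour $gF$ with the least $i$ such that $x\in gW_i$. Let $T$ be a finite substructure containing $F,g_1F,\dotsc,g_nF$. By the Ramsey property and homogeneity, there is $g$ such that all copies of $F$ in $gT$ have one colour $i$. Among them are $gF$ and $gg_iF$. Thus $x\in gW_i\cap gg_iW_i=\emptyset$, a contradiction.

$(3)\Rightarrow(1)$. The linear orders on $A$ are the solutions of an equivariant Boolean CSP with variables $A^2$, whose clauses express irreflexivity, totality and transitivity. So $G$ preserves a linear order. Let $\struct{B}$ have as its relations this order and all $G$-orbits of finite tuples. Clearly $G\subseteq\aut{\struct{B}}$. An isomorphism between finite substructures of $\struct{B}$ preserves orbits, so it extends to an element of $G$. Hence $\struct{B}$ is homogeneous. Moreover, each automorphism of $\struct{B}$ agrees on every finite set with an automorphism of $\struct{A}$, and therefore belongs to $G$.

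Let $F,T,k$ be as in Definition~\ref{d:ramsey}. We may assume that $T$ contains a copy of $F$, as otherwise $E=T$ works. Consider the equivariant CSP whose variables are the copies of $F$ in $\struct{B}$ and whose domain is the set of $k$ colours. For each copy of $T$ it has the constraint that the copies of $F$ inside it, listed in any order, do not all have one colour. The variables form a single orbit, so an equivariant assignment is constant and is not a solution. By (3) there is no solution at all. By compactness, finitely many of the constraints are already unsatisfiable. The union of the corresponding copies of $T$ is the required $E$.
\end{proof}

\begin{remark}[The amended conditions]
In \cite{P}, condition (1) asks that $\struct{A}$ itself be the Fra\"iss\'e limit. This has to be understood up to a change of signature, as it is in \cite[Theorem~4.7]{KPT}: the structure $\tuple{\mathbb{N},<}$ is not homogeneous, yet its group is trivial and so extremely amenable. Condition (5) appears in \cite{P} with no restriction on parameters. In that form it follows from the other conditions, but does not imply them (Example~\ref{e:weak}).
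\end{remark}

\begin{example}[The ordered Fraenkel--Mostowski model]
By the finite Ramsey theorem, $\struct{Q}=\tuple{\mathbb{Q},<}$ is an ordered Ramsey structure. So $\zfa{Q}$ satisfies ZFA-Axiom~CSP and Axiom~DEF-CSP, as shown in \cite{P} and \cite{KKOT}.
\end{example}

\section{The case of new parameters}
\label{s:parameters}

Axiom~CSP in $\zfa{A}$ asks only for a symmetric solution, which may depend on more atoms than the problem does.

\subsection{Symmetric solutions are not enough}

\begin{example}[Two unnamed atoms]\label{e:weak}
Let $\struct{A}$ be a countably infinite set in which all elements except two, $l$ and $r$, are named by constants. Then $G$ has order two and acts on $\{l,r\}$ without a fixed point, so it is not extremely amenable. But $G_l$ is trivial, so every set is symmetric, and Axiom~CSP holds in $\zfa{A}$ by Remark~\ref{r:compact}. Furthermore, every definable set is finite, so each solution of a definable CSP is definable from $l$. Hence the restriction on parameters cannot be dropped from Axiom~DEF-CSP either.
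\end{example}

\subsection{One extremely amenable stabiliser is enough}

The counterpart of the next theorem for the Boolean prime ideal theorem is essentially due to Blass \cite[Theorems~5.1 and~5.2]{B2}. Here it follows at once from Section~\ref{s:axiom}.

\begin{theorem}[Axiom~CSP in $\zfa{A}$]
For any structure $\struct{A}$, Axiom~CSP holds in $\zfa{A}$ if and only if $G_{\bar a}$ is extremely amenable for some $\bar a$.
\end{theorem}
\begin{proof}
Naming $\bar a$ by constants gives a structure $\tuple{\struct{A},\bar a}$ with group $G_{\bar a}$ and with the same symmetric sets as $\struct{A}$.

Suppose that $G_{\bar a}$ is extremely amenable. A finitely solvable symmetric CSP is solvable, and it is $\bar b$-equivariant for some $\bar b$. Theorem~\ref{t:direct}, applied to $\tuple{\struct{A},\bar a}$, gives it a symmetric solution.

Suppose that no $G_{\bar a}$ is extremely amenable. For each $\bar a$, Theorem~\ref{t:converse}, applied to $\tuple{\struct{A},\bar a}$, gives a solvable $\bar a$-equivariant Boolean problem $P_{\bar a}$ with no $\bar a$-equivariant solution. Form the disjoint union, with ordinal tags, of all the problems $P_{\bar a}^*$ from Lemma~\ref{l:parameters}. It is a solvable equivariant Boolean CSP. A symmetric solution would be $\bar b$-equivariant for some $\bar b$. Its restriction to $P_{\bar b}^*$ would yield a $\bar b$-equivariant solution of $P_{\bar b}$, which does not exist. So Axiom~CSP fails.
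\end{proof}

\section{Conclusions and further work}
\label{s:conclusions}

The equivalence between Axiom~DEF-CSP and extreme amenability comes down to two translations. The solutions of a solvable equivariant CSP form a flow, and a flow without a fixed point has a finite cover whose translates satisfy a definable set of clauses. Neither translation involves prime ideals, Ramsey theory or countability. The proof also shows that the axiom need only be tested on parameter-free Boolean problems with positive clauses and binary negative clauses. It would be interesting to know which fixed finite constraint languages suffice for this test.

\end{document}
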